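\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Unique optimal codes in spherical caps]{Unique optimal codes in spherical caps\\ near the hemisphere in dimension eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we extend the uniqueness theorem of Dostert, de Laat, and Moustrou from the hemisphere in $\R^8$ to a continuous family of spherical caps. For every cap that is slightly smaller than a hemisphere we determine the optimal code with $183$ points, and we prove that it is unique up to isometry. This code does not contain the center of the cap, and its symmetry group is $W(\E_6)$, whereas on the hemisphere the group is $W(\E_7)$. We also prove a stability version of the uniqueness theorem with the optimal, linear, error term, and we find the order of growth of the optimal angle in slightly larger caps.
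\end{abstract}

\maketitle

\section{Introduction}

In this paper we study how to place $183$ points in the spherical cap
\[
\mathrm{Cap}^7(e,\varphi)=\big\{x\in S^7 : e\cdot x\ge\cos\varphi\big\}
\]
so that their minimal angular distance $\vartheta$ is as large as possible. For $\varphi=\pi/2$ and $\vartheta=\pi/3$, codes in this cap are the \emph{one-sided kissing configurations}. If $e$ is a root of $\E_8$, then the hemisphere contains $183$ roots. Musin \cite{musin06} conjectured that no one-sided kissing configuration is larger, and Bachoc and Vallentin \cite{bachoc09} proved this by semidefinite programming. Dostert, de Laat, and Moustrou \cite{dostert21} found an exact optimal solution of the semidefinite program and deduced that the configuration is unique.

Exact semidefinite programming has since settled further cases on the whole sphere \cite{cohn24,laat24}, where linear stability is also known for the $\E_8$ and Leech kissing configurations \cite{boroczky17}. For general caps there are the upper bounds of \cite{barg07,bachoc09}. However, we are not aware of an earlier exact result for the caps near the hemisphere in $\R^8$, or of a stability result for the hemisphere.

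\medskip

We solve the problem for all $\varphi$ in an interval $(\varphi_0,\pi/2]$. With $\delta=\cos\varphi$, the optimal angle is given by an analytic function
\[
\cos\vartheta=\tfrac12+\tfrac38\delta+\tfrac{21}{512}\delta^2+O(\delta^3),
\]
defined by an explicit system of algebraic equations. For this angle the largest code in the cap has $183$ points and is unique up to isometry; see Theorem~\ref{thm:main}. The case $\delta=0$ is the theorem of \cite{dostert21}.

The code on the hemisphere consists of three layers, with $1$, $56$, and $126$ points, and it is natural to adapt it to a smaller cap by raising the two lower layers. This gives $\cos^2\vartheta=(1+\delta)/(4-2\delta)$, which is optimal only to first order. At order $\delta^2$ it pays to move the top point away from $e$, towards a root or towards a minimal weight of $\E_7$. These two choices are tied at that order, and the weight wins at order $\delta^3$. The positions of $28$ of the points are decided only at order $\delta^4$.

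We also show that a configuration of $183$ points which violates the constraints on the hemisphere by at most $\varepsilon$ lies within $O(\varepsilon)$ of the $\E_8$ configuration; see Section~\ref{sec:stability}. As a consequence, the optimal angle has a corner at $\varphi=\pi/2$; see Section~\ref{sec:larger}.

\medskip

Our main idea is to replace each point of the middle layer by the region it excludes on the boundary of the cap. The degenerate motion of the configuration then becomes a M\"obius transformation, and after removing it we are left with a small perturbation of an infinitesimally rigid problem. For this we use the classical inversive coordinates, in the form given in \cite{lagarias02}. Arguing with linearized constraints and equilibrium stresses is standard in rigidity theory \cite{connelly96,cohn11}; see \cite{ma26} for recent work on higher order effects for spherical codes.

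The only computer-assisted input is the theorem for the hemisphere. We use it through a compactness argument, so we do not obtain numerical values for $\varphi_0$ or for the stability constant.

\section{Local constraints for codes in spherical caps}

\subsection{The code on the hemisphere}\label{sec:hemisphere}

We write $\R^8=\R^7\times\R$ and $e=(0,1)$, and we call the last coordinate the \emph{height}. A \emph{$(c,\delta)$-code} is a subset of $S^7$ with heights at least $\delta$ and pairwise inner products at most $c$. Let $c(\delta)$ be the least $c$ for which there is a $(c,\delta)$-code with $183$ points. The isometry group of the cap is $O(7)$.

Let $R\subset\R^7$ be the $126$ roots of $\E_7$, of squared norm $2$, and let $V$ be the $56$ minimal vectors of the dual lattice, of squared norm $3/2$. Set
\[
C_0=\{e\}\cup\big\{(b/\sqrt2,1/2):b\in V\big\}\cup\big\{(a/\sqrt2,0):a\in R\big\}.
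\]

\begin{theorem}[{\cite{bachoc09}, \cite[Theorem 4.2]{dostert21}}]\label{thm:known}
A $(1/2,0)$-code has at most $183$ points, and one with $183$ points is the image of $C_0$ under an element of $O(7)$.
\end{theorem}

By compactness, if $(c,\delta)$ is close enough to $(1/2,0)$, then a $(c,\delta)$-code has at most $183$ points, and one with $183$ points is as close to $C_0$ as we like after applying an isometry. We label its points by $p$, $x_b$ for $b\in V$, and $y_a$ for $a\in R$.

We recall some standard facts about $\E_7$; see \cite{bourbaki,conway99}. We have $b\cdot b'=\pm1/2$ for $b'\ne\pm b$, and $a\cdot b\in\{0,\pm1\}$. For each root $a$, the vectors $b\in V$ with $a\cdot b=1$ are
\[
a/2\pm f_1,\ \ldots,\ a/2\pm f_6,
\]
where $f_1,\ldots,f_6$ is an orthonormal basis of $a^\perp$. We call $\{b,b'\}$ an \emph{edge} if $b\cdot b'=-1/2$, so the edges are the pairs $\{a/2\pm f_i\}$. A \emph{tetrahedron} is a set
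\[
T=\{a/2\pm f_i,\,-a/2\pm f_j\},\qquad i\neq j.
\]
Its six pairs are edges, its vectors sum to zero, and $\sum_{b\in T}bb^{\sf T}=2\Pi_T$, where $\Pi_T$ is the orthogonal projection onto the span of $T$. Each edge lies in five tetrahedra, which are otherwise disjoint and have distinct spans.

Fix $b_0\in V$, and set
\[
V_\pm=\{b\in V:b\cdot b_0=\pm\tfrac12\},\quad V'=V_+\cup V_-,\quad R_i=\{a\in R:a\cdot b_0=i\}.
\]
The stabilizer of $b_0$ in $W(\E_7)$ is $W(\E_6)$. It is transitive on each of the sets $V_\pm,R_0,R_{\pm1}$, and the stabilizer of an element $x$ of one of them fixes only the plane spanned by $b_0$ and $x$. The mean of $V_+$ is $b_0/3$ and the mean of $R_{\pm1}$ is $\pm2b_0/3$.

We equip $\R^7\times\R$ with the Lorentzian form $\langle(x,k),(x',k')\rangle=x\cdot x'-kk'$, we denote the $\R^7$-component of a vector by a bar, and we set
\[
\ell_b^0=(b,1/\sqrt2),\qquad m_a^0=(a,\sqrt2).
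\]
Then $\langle\ell_b^0,\ell^0_{b'}\rangle=b\cdot b'-1/2$ and $\langle\ell_b^0,m_a^0\rangle=a\cdot b-1$, and $\ell_b^0+\ell_{b'}^0=m^0_{b+b'}$ for every edge. For families of vectors $\xi_b\in\R^8$ and $\eta_a\in\R^7\times\{0\}$ we define the linear forms
\begin{align*}
j_b&=-\langle\xi_b,(0,\sqrt2)\rangle, &
D(a,b)&=\langle\xi_b,m_a^0\rangle+\langle\ell_b^0,\eta_a\rangle,\\
G(b,b')&=\langle\xi_b,\ell_{b'}^0\rangle+\langle\xi_{b'},\ell_b^0\rangle, &
U(b,b')&=j_b+j_{b'}+G(b,b').
\end{align*}
Since $\ell_b^0+\ell_{-b}^0=(0,\sqrt2)$, we have
\begin{equation}\label{eq:U}
U(b,b')=-\langle\xi_b,\ell^0_{-b'}\rangle-\langle\xi_{b'},\ell^0_{-b}\rangle.
\end{equation}
We call the families \emph{tangent} if $\langle\xi_b,\ell_b^0\rangle=0$ and $\bar\eta_a\cdot a=0$. In this case, for every edge $\{b,b'\}$ with sum $a$ and every tetrahedron $T$,
\begin{equation}\label{eq:stress}
G(b,b')=D(a,b)+D(a,b'),\qquad \sum_{\{b,b'\}\subset T}G(b,b')=-2\sum_{b\in T}j_b.
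\end{equation}
The second identity, which follows from $\sum_{b\in T}\ell_b^0=(0,2\sqrt2)$, is a linearized form of the spherical Descartes circle theorem \cite{lagarias02}.

\subsection{Derivation of the constraints}

From now on $(c,\delta)$ is close to $(1/2,0)$, configurations are close to $C_0$, and all implied constants are absolute. We define $r,\kappa,\chi,w,z$ by
\begin{gather*}
r=\sqrt{1-\delta^2},\qquad \kappa=\frac{c}{\sqrt{1-c^2}},\qquad \kappa^2=\frac{(1+\delta)(1-\chi)}{3(1-\delta)},\\
p=(-w,1)/z,\qquad z=\sqrt{1+|w|^2}.
\end{gather*}
We use $(\delta,\chi)$ as local coordinates instead of $(c,\delta)$. The symmetric deformation from the introduction has $\chi=0$ and $w=0$. If $\chi=O(\delta^2)$, then
\begin{equation}\label{eq:c}
c=\tfrac12+\tfrac38\delta+\tfrac3{64}\delta^2-\tfrac3{16}\chi+O(\delta^3),\quad
E:=\frac{3c}{1+c}-1-2\chi=\frac\delta2+O(\delta^2).
\end{equation}

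For $x=(\bar x,u)\in S^7$ with $u$ close to $1/2$ we set
\[
g=\frac{u-c\delta}{r\sqrt{1-c^2}},\qquad\sigma=\frac1{\sqrt{1-g^2}},\qquad
L(x)=\frac{\sigma}{\sqrt{1-c^2}}\Big(\bar x,\frac{c-\delta u}{r}\Big).
\]
The vector $(u,(c-\delta u)/r)$ is the image of $(c,g\sqrt{1-c^2})$ under the orthogonal matrix $\left(\begin{smallmatrix}\delta&r\\r&-\delta\end{smallmatrix}\right)$. Hence the last coordinate of $L(x)$ is
\begin{equation}\label{eq:k}
k=\sigma(\kappa r-\delta g),
\end{equation}
and for two such points
\begin{equation}\label{eq:inner}
x\cdot x'=c^2+(1-c^2)\Big(gg'+\frac{\langle L(x),L(x')\rangle}{\sigma\sigma'}\Big).
\end{equation}
For $\delta=\chi=0$ and $x=(b/\sqrt2,1/2)$ we get $g=1/\sqrt3$ and $L(x)=\ell_b^0$. Near this point $\partial k/\partial g>0$, so $g$ and $\sigma$ are analytic functions of $(k,\delta,\chi)$, and $L$ is a local diffeomorphism onto the hyperboloid $\langle L,L\rangle=1$.

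\begin{lemma}\label{lem:constraints}
There are analytic functions $K,M$ of $(\delta,\chi,|w|^2)$ and a Lorentz boost $\Lambda$ in the direction $w$, analytic in $(\delta,\chi,w)$ and trivial for $w=0$, with the following property. Let $\ell_b=(\bar\ell_b,k_b)=\Lambda^{-1}L(x_b)$, and let $m_a=(\bar m_a,\sqrt2)$ be proportional to $\Lambda^{-1}(\bar y_a/|\bar y_a|,1)$. Then:
\begin{itemize}
\item[(i)] if $a\cdot b=1$ and $y_a$ has height $\delta$, then $x_b\cdot y_a\le c$ is equivalent to
\begin{equation}\label{eq:wall}
\langle\ell_b,m_a\rangle\le0,
\end{equation}
and if $y_a$ is higher, then it implies strict inequality in \eqref{eq:wall};
\item[(ii)] the condition $x_b\cdot p\le c$ is equivalent to
\begin{equation}\label{eq:top}
k_b^2\le K+M(w\cdot\bar\ell_b)^2;
\end{equation}
\item[(iii)] if $b\cdot b'=1/2$, then $x_b\cdot x_{b'}\le c$ is equivalent to
\begin{equation}\label{eq:middle}
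3g_bg_{b'}+\frac{3\langle\ell_b,\ell_{b'}\rangle}{\sigma_b\sigma_{b'}}\le\frac{3c}{1+c}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The inner product $x_b\cdot y_a$ strictly increases when $y_a$ moves up its meridian, and at height $\delta$ the number $x_b\cdot y_a-c$ is a positive multiple of $\langle L(x_b),(\bar y_a/|\bar y_a|,1)\rangle$. This gives (i), and (iii) follows from \eqref{eq:inner}.

For (ii), write $L(x_b)=(\bar L,k)$ and $P=-w\cdot\bar L$. The condition $x_b\cdot p\le c$ reads
\[
P+r\sigma g-\kappa(z-\delta)\sigma\le0.
\]
In the case of equality, \eqref{eq:k} gives $rk-\delta P=\kappa(1-\delta z)\sigma$ and $(z-\delta)k-rP=(1-\delta z)\sigma g$, so that
\[
Q:=(rk-\delta P)^2-\kappa^2\big((z-\delta)k-rP\big)^2\quad\text{equals}\quad H:=\kappa^2(1-\delta z)^2.
\]
For fixed $P$, both $Q$ and the left hand side of the condition have positive derivative in $k$ near the base point. So the condition is equivalent to $Q\le H$. We have $Q=A_1k^2+2A_2kP-A_3P^2$ with
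\[
A_1=r^2-\kappa^2(z-\delta)^2,\quad A_2=r\big(\kappa^2(z-\delta)-\delta\big),\quad A_3=\kappa^2r^2-\delta^2.
\]
Let $\Lambda$ be the boost for which $k=k_b\cosh\beta+(\bar\ell_b\cdot w/|w|)\sinh\beta$, where
\begin{equation}\label{eq:beta}
\tanh2\beta=\frac{2A_2|w|}{A_1-A_3|w|^2}.
\end{equation}
This removes the mixed term: $Q=\lambda_1k_b^2-\lambda_2(\bar\ell_b\cdot w/|w|)^2$, with $\lambda_1$ close to $2/3$. A boost preserves the determinant and the Lorentzian trace of a binary form, so
\[
\lambda_1\lambda_2=(A_1A_3+A_2^2)|w|^2=H|w|^2,\quad \lambda_1+\lambda_2=A_1+A_3|w|^2=1-\delta^2z^2-H.
\]
With $K=H/\lambda_1$ we obtain \eqref{eq:top}, where
\begin{equation}\label{eq:K}
\frac K{1+K}=\frac{H}{1-\delta^2z^2-K|w|^2},\qquad M=\frac{K^2}H.\qedhere
\end{equation}
\end{proof}

This construction commutes with the action of $O(7)$. Unless stated otherwise, we evaluate the forms $j,D,G,U$ at $\xi_b=\ell_b-\ell_b^0$ and $\eta_a=m_a-m_a^0$. These families are tangent up to quadratic errors, because $\langle\ell_b,\ell_b\rangle=1$ and $|\bar m_a|^2=2$.

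\begin{lemma}\label{lem:expansion}
We have $K=1/2$ whenever $\chi=0$ and $w=0$. At the base point $M=3/4$, $\partial K/\partial\chi=-3/4$, and $\partial K/\partial|w|^2=3/8$, and the linearization of the left hand side of \eqref{eq:middle} is
\begin{equation}\label{eq:linear}
1+2\chi+\sqrt2\,w\cdot(b+b')+2U(b,b').
\end{equation}
If $w=O(\delta)$ and $\chi,\xi=O(\delta^2)$, then \eqref{eq:top} and \eqref{eq:middle} take the form
\begin{gather}
j_b\le\tfrac34\big(-\chi+(\tfrac12-\delta)|w|^2+(w\cdot b)^2\big)+O(\delta^4),\label{eq:top2}\\
t_b+t_{b'}+\tfrac12|w|^2-\tfrac54(t_b^2+t_{b'}^2)+t_bt_{b'}+2U(b,b')\le E+O(\delta^3),\label{eq:middle2}
\end{gather}
where $t_b=\sqrt2\,w\cdot b$.
\end{lemma}

\begin{proof}
The first claims follow from \eqref{eq:K}. Under the assumptions on $w$ and $\chi$ we have $3H=(1-\delta^2)(1-\chi-\delta|w|^2)+O(\delta^4)$, and \eqref{eq:K} gives
\[
K=\tfrac12+\tfrac34\big(-\chi+(\tfrac12-\delta)|w|^2\big)+O(\delta^4),\qquad M=\tfrac34+O(\delta^2).
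\]
Since $k_b=(1+j_b)/\sqrt2$, this proves \eqref{eq:top2}.

Write the last coordinate of $L(x_b)$ as $(1+J)/\sqrt2$, and write $g_b=(1+\zeta_b)/\sqrt3$. Then \eqref{eq:k} becomes
\[
(1+J)\sqrt{1-\zeta_b-\zeta_b^2/2}=(1+\delta)\sqrt{1-\chi}-\delta-\delta\zeta_b.
\]
To first order $\beta=|w|/2$, $J=j_b+t_b/2$, and $\zeta_b=2J+\chi$. Since $\sigma_b\sigma_{b'}=3/2$ and $\langle\ell_b,\ell_{b'}\rangle=0$ at the base point, this gives \eqref{eq:linear}. Under the additional assumptions we find, up to $O(\delta^3)$,
\begin{gather*}
\beta=(\tfrac12-\delta)|w|,\qquad J=j_b+\tfrac18|w|^2+(\tfrac12-\delta)t_b,\\
\zeta_b=2(1+2\delta)J-5J^2+\chi=t_b+2j_b+\tfrac14|w|^2-\tfrac54t_b^2+\chi,
\end{gather*}
and the left hand side of \eqref{eq:middle} is $(1+\zeta_b)(1+\zeta_{b'})+2G(b,b')$. This gives \eqref{eq:middle2}.
\end{proof}

\subsection{Information from the linearized constraints}

\begin{lemma}\label{lem:rigid}
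Let $\mathcal V$ be $V$ or $V'$, and let $(\xi_b)_{b\in\mathcal V}$ be tangent. If $j_b\le0$ for all $b\in\mathcal V$ and $G\le0$ on all edges in $\mathcal V$, then $\xi_b=(Sb,0)$ for a skew-symmetric matrix $S$.
\end{lemma}

\begin{proof}
Every edge in $\mathcal V$ lies in at least three tetrahedra contained in $\mathcal V$. By \eqref{eq:stress} all the inequalities are therefore equalities. So we may view $\xi_b$ as a vector in $b^\perp\subset\R^7$, and $\xi_b\cdot b'+\xi_{b'}\cdot b=0$ on edges. These conditions hold separately for the odd and the even part of $b\mapsto\xi_b$. For the odd part the last equation holds for all $b,b'\in\mathcal V$, and since $\mathcal V$ spans $\R^7$, this part is a skew-symmetric linear map.

Now suppose $\xi_{-b}=\xi_b$, and set $S_b=b\xi_b^{\sf T}+\xi_bb^{\sf T}$. For all $b,b'\in\mathcal V$ we have
\[
\xi_{b'}\cdot b=2(b\cdot b')(\xi_b\cdot b')=b'^{\sf T}S_bb'.
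\]
For a tetrahedron $T\subset\mathcal V$, the traceless matrix $\sum_{b\in T}S_b$ is thus orthogonal to $b'b'^{\sf T}$ for all $b'\in\mathcal V$, and hence for all $b'\in V$, because $\sum_{b'\in V}b'b'^{\sf T}=12I$. These $28$ matrices form a basis of the symmetric $7\times7$ matrices, since their Gram matrix has diagonal entries $9/4$ and off-diagonal entries $1/4$. So $\sum_{b\in T}S_b=0$. Applying this matrix to a vector $x\perp T$ shows that $\xi_b\cdot x$ is the same for all $b\in T$.

By using two tetrahedra through an edge $\{b,b'\}$, we see that $\xi_b-\xi_{b'}$ lies in the span of $b$ and $b'$. By evenness, any two of the lines $\xi_b+\R b$ therefore meet. They are not coplanar, so they have a common point $x$, and $\xi_b=x-\frac23(x\cdot b)b$. The equation for an edge becomes $\frac43\,x\cdot(b+b')=0$, and we get $x=0$.
\end{proof}

The condition that $\sum_{b\in\mathcal V}\bar\xi_b\cdot Sb=0$ for all skew-symmetric $S$ excludes the rotations. With it, Lemma~\ref{lem:rigid} gives a finite homogeneous system of linear inequalities whose only solution is zero. By homogeneity and compactness, a family that satisfies this system up to errors of size $\rho$ has size $O(\rho)$. In the same way we get the following observation about a root $a$ with $\bar\eta_a\cdot a=O(\rho)$:
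\begin{equation}\label{eq:eta}
\text{if $\xi_b=O(\rho)$ and $D(a,b)\le O(\rho)$ for both $b=a/2\pm f_i$, then $\bar\eta_a\cdot f_i=O(\rho)$.}
\end{equation}

\begin{corollary}\label{cor:apriori}
If $(\delta,\chi)$ is small enough, then after applying an isometry, every $(c,\delta)$-code with $183$ points satisfies
\[
w=O(|\delta|+|\chi|)\quad\text{and}\quad \xi,\eta=O(|\chi|+|w|^2).
\]
\end{corollary}

\begin{proof}
We may assume the code is close to $C_0$. Rotate it so that $\sum_{b\in V}|\bar\xi_b|^2$ is minimal, which gives $\sum_b\bar\xi_b\cdot Sb=0$ for all skew-symmetric $S$. Let $N$ be the largest Euclidean norm of a vector $\xi_b$ or $\eta_a$. From \eqref{eq:wall} we get $D(a,b)\le O(N^2)$ when $a\cdot b=1$, and hence $G\le O(N^2)$ on edges. From \eqref{eq:top} we get $j_b\le O(|\chi|+|w|^2)$. Lemma~\ref{lem:rigid} and \eqref{eq:eta} give $N=O(|\chi|+|w|^2+N^2)$, which is the second claim. Now \eqref{eq:middle} and \eqref{eq:linear} give $w\cdot(b+b')\le O(|\delta|+|\chi|+|w|^2)$ whenever $b\cdot b'=1/2$. These vectors $b+b'$ form a centrally symmetric spanning set, so the first claim follows.
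\end{proof}

\section{The deformation procedure}

\subsection{Solving the contact equations}

Let $n=b_0/|b_0|$. We consider $W(\E_6)$-equivariant families $(\ell_b,m_a)$ close to $(\ell_b^0,m_a^0)$, with $\langle\ell_b,\ell_b\rangle=1$, $m_a=(\bar m_a,\sqrt2)$, and $|\bar m_a|^2=2$. They depend on nine parameters: two for each of $V_\pm$, and one for each of $\pm b_0,R_0,R_{\pm1}$. For $a\cdot b=1$, the value $\langle\ell_b,m_a\rangle$ depends only on which of the following eight types the pair has:
\begin{gather*}
(R_0,V_+),\ (R_0,V_-),\ (R_1,b_0),\ (R_1,V_+),\ (R_1,V_-),\\ (R_{-1},-b_0),\ (R_{-1},V_-),\ (R_{-1},V_+).
\end{gather*}
We call the pairs of the first seven types \emph{contacts}. For $a\in R_{-1}$ let $f_a=-b_0-a/2$. This is one of the unit vectors $\pm f_i$ belonging to $a$, and the only pair $(a,b)$ of the last type has $b=a/2-f_a$. Note that for an edge in $V'$ with sum $a$, both of its vectors form a contact with $a$.

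\begin{lemma}\label{lem:inner}
For small $\mu$, the equations
\[
\langle\ell_b,m_a\rangle=0\ \text{ for all contacts},\qquad k_b^2=K^*+\mu(n\cdot\bar\ell_b)^2\ \text{ for all } b\ne b_0,
\]
have an equivariant solution $(\ell^*,m^*,K^*)$, analytic in $\mu$ and equal to $(\ell^0,m^0,1/2)$ at $\mu=0$. Up to $O(\mu^2)$ it satisfies $K^*=1/2-\mu/6$ and
\[
\ell_b^*=\ell_b^0\ \ (b\ne-b_0),\qquad \bar m_a^*=a\ \ (a\notin R_{-1}),\qquad \bar m_a^*=a+\tfrac89\mu f_a\ \ (a\in R_{-1}).
\]
\end{lemma}

\begin{proof}
We have ten equations in ten unknowns. By the implicit function theorem it is enough to show that for given $\dot\mu$ the linearized system
\[
D(a,b)=0\ \text{ for all contacts},\qquad j_b=\dot K+\dot\mu(n\cdot b)^2\ \text{ for all } b\neq b_0,
\]
has at most one equivariant tangent solution, and to compute it.

On $V'$ we have $(n\cdot b)^2=1/6$, and $G$ vanishes on edges. So \eqref{eq:stress} gives $\dot K=-\dot\mu/6$ and $j_b=0$. By Lemma~\ref{lem:rigid}, $\xi$ is given on $V'$ by a skew-symmetric matrix. This matrix commutes with the reflections in $W(\E_6)$, so it is zero. The contacts with $V'$ now force $\eta_a=0$ on $R_0\cup R_1$, and $\bar\eta_a\in\R f_a$ on $R_{-1}$.

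The mean of $m_a^0$ over $R_{\pm1}$ is
\begin{equation}\label{eq:mean}
\tfrac23\ell^0_{\pm b_0}+\tfrac23(0,\sqrt2),
\end{equation}
so by equivariance $\langle\xi_{\pm b_0},m_a^0\rangle=-\frac23j_{\pm b_0}$ for $a\in R_{\pm1}$. Moreover, $j_{\pm b_0}$ determines $\xi_{\pm b_0}$. The contacts with $b_0$ give $\xi_{b_0}=0$. Finally $j_{-b_0}=(\frac32-\frac16)\dot\mu=\frac43\dot\mu$, and the contacts with $-b_0=a/2+f_a$ give $\bar\eta_a=\frac89\dot\mu f_a$.
\end{proof}

\subsection{Completing and checking the code}

We take $w^*=sn$ and $\mu=Ms^2$, and we determine $\chi$ and $s$ by two more equations: $K=K^*$, and equality in \eqref{eq:middle} for the pairs $\{b_0,b\}$ with $b\in V_+$. By Lemma~\ref{lem:expansion}, the linearizations of these equations are equivalent to $\chi=0$ and $4s/\sqrt3=\delta/2$. So they have an analytic solution with $\chi=O(\delta^2)$ and $s=\sqrt3\,\delta/8+O(\delta^2)$. Let $c^*(\delta)$ be the corresponding value of $c$, and let $C_\delta$ be the configuration given by $(w^*,\ell^*,m^*)$ in which all points $y_a$ have height $\delta$.

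\begin{proposition}\label{prop:code}
For small $\delta>0$, the set $C_\delta$ is a $W(\E_6)$-invariant $(c^*(\delta),\delta)$-code with $183$ points, in which the inner product $c^*(\delta)$ occurs. Moreover,
\begin{equation}\label{eq:chi}
\chi=\tfrac18E^2(1-\delta)+O(\delta^4)=\tfrac1{32}\delta^2+O(\delta^3).
\end{equation}
\end{proposition}

\begin{proof}
We have $\xi_b=O(\delta^4)$ for $b\neq-b_0$. Equality in \eqref{eq:top2} on $V'$ gives $\chi=(\frac23-\delta)s^2+O(\delta^4)$. Since $t_{b_0}=\sqrt3s$ and $t_b=s/\sqrt3$ on $V_+$, equality in \eqref{eq:middle2} gives $4s/\sqrt3-\frac83s^2=E+O(\delta^3)$. Hence $s^2=\frac3{16}E^2(1+\frac\delta2)+O(\delta^4)$, and \eqref{eq:chi} follows.

We only have to check the pairs that have inner product $1/2$ in $C_0$ and for which we did not impose equality. For the type $(R_{-1},V_+)$, the left hand side of \eqref{eq:wall} is $-\frac89\mu+O(\mu^2)<0$. For $b_0$, the slack in \eqref{eq:top} is $\frac43\mu+O(\mu^2)>0$. The remaining pairs in \eqref{eq:middle2} have $t_b+t_{b'}\le2s/\sqrt3=\delta/4+O(\delta^2)$, while $E=\delta/2+O(\delta^2)$. Finally, $\Lambda$ moves a direction $x\in S^6$ by $\beta(n-(n\cdot x)x)+O(\beta^2)$. So for $a\cdot a'=1$ we have
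\[
y_a\cdot y_{a'}\le\tfrac12+\beta+O(\delta^2)=\tfrac12+\tfrac{\sqrt3}{16}\delta+O(\delta^2)<c^*(\delta).\qedhere
\]
\end{proof}

\section{Applications}

\subsection{Codes in caps smaller than a hemisphere}

We first locate the top point of an arbitrary competitor. No symmetry is assumed.

\begin{lemma}\label{lem:top}
Let $\delta>0$ be small enough. After applying an isometry, every $(c^*(\delta),\delta)$-code with $183$ points satisfies $w=w^*+O(\delta^2)$ and $\xi,\eta=O(\delta^2)$.
\end{lemma}

\begin{proof}
Corollary~\ref{cor:apriori} gives $w=O(\delta)$ and $\xi,\eta=O(\delta^2)$. By \eqref{eq:wall} and \eqref{eq:stress} we have $G\le O(\delta^4)$ on edges, and $\sum_{b\in T}j_b\ge-O(\delta^4)$ for every tetrahedron $T$. Summing \eqref{eq:top2} over $T$ gives
\begin{equation}\label{eq:gain}
\chi\le(\tfrac12-\delta)|w|^2+\tfrac12|\Pi_Tw|^2+O(\delta^4).
\end{equation}

Let $\alpha_i$ and $\omega_i$ be the simple roots and fundamental weights of $\E_7$, numbered as in \cite{bourbaki} and chosen so that $\omega_7=b_0$. After applying an element of $W(\E_7)$ and relabeling, $\hat w=2\sqrt2\,w/\delta$ is dominant. Let $T$ consist of the vectors $(\pm\alpha_2\pm\alpha_5\pm\alpha_7)/2$ with an even number of minus signs. They have squared norm $3/2$ and integral inner products with the simple roots, so $T$ is a tetrahedron. Set
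\[
F(x)=|x|^2+|\Pi_Tx|^2=|x|^2+\tfrac12\big((x\cdot\alpha_2)^2+(x\cdot\alpha_5)^2+(x\cdot\alpha_7)^2\big).
\]
From \eqref{eq:chi} and \eqref{eq:gain} we get $F(\hat w)\ge1/2-O(\delta)$. Since $\omega_6=\omega_7+(\omega_7-\alpha_7)$, inequality \eqref{eq:middle2} gives $\hat w\cdot\omega_6\le1+O(\delta)$. So, up to $O(\delta)$, the vector $\hat w$ is a convex combination $\sum_i\theta_iv_i$ of $v_0=0$ and the vectors $v_i=\omega_i/(\omega_i\cdot\omega_6)$. The inverse Cartan matrix gives
\[
\begin{array}{c|ccccccc}
i&1&2&3&4&5&6&7\\\hline
\omega_i\cdot\omega_i&2&7/2&6&12&15/2&4&3/2\\
\omega_i\cdot\omega_6&2&3&4&6&5&4&2\\
F(v_i)&1/2&4/9&3/8&1/3&8/25&1/4&1/2
\end{array}
\]
Because $F(\sum_i\theta_iv_i)=\sum_i\theta_iF(v_i)-\sum_{i<j}\theta_i\theta_jF(v_i-v_j)$, we must have $\theta_i=O(\delta)$ for $i\ne1,7$, and $\theta_1\theta_7=O(\delta)$. Thus $\hat w$ is within $O(\delta)$ of $v_7$ or of $v_1$. In the first case we are done.

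In the second case let $a$ be the root $\omega_1$, and let $t=w\cdot a/\sqrt2$. Then $t=\delta/4+O(\delta^2)$, and the component of $w$ orthogonal to $a$ is $O(\delta^2)$. Since $T\perp a$, inequality \eqref{eq:gain} gives
\begin{equation}\label{eq:rootgain}
\chi\le(\tfrac12-\delta)t^2+O(\delta^4).
\end{equation}
Let $B=\{b\in V:a\cdot b=1\}$. As $\chi=t^2/2+O(\delta^3)$ by \eqref{eq:chi}, inequality \eqref{eq:top2} gives $j_b\le\frac38t^2+O(\delta^3)$ on $-B$. Let $\overline U$ be the mean of $U(b,b')$ over the $60$ pairs in $B$ with $b\cdot b'=1/2$. For fixed $b$, the ten vectors $\ell^0_{-b'}$ sum to $5m^0_{-a}$. Up to $O(\delta^3)$ we therefore have
\[
12\,\overline U=-\sum_{b\in B}\langle\xi_b,m^0_{-a}\rangle\ge\sum_{b\in-B}\langle\xi_b,m_a^0\rangle\ge-2\sum_{b\in-B}j_b\ge-9t^2.
\]
Here the equality comes from \eqref{eq:U}. The first inequality is the sum of $G\le O(\delta^4)$ over the $120$ edges between $B$ and $-B$. The second is the same sum over the six edges inside $-B$, combined with $m_a^0+m_{-a}^0=(0,2\sqrt2)$.

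On $B$ the numbers $t_b$ have mean $t$ and are equal to $t+O(\delta^2)$. Averaging \eqref{eq:middle2} over the $60$ pairs now gives $2t-\frac52t^2\le E+O(\delta^3)$, so that $t^2\le\frac14E^2(1+\frac58\delta)+O(\delta^4)$. With \eqref{eq:rootgain} we obtain
\[
\chi\le\tfrac18E^2\big(1-\tfrac{11}8\delta\big)+O(\delta^4),
\]
which contradicts \eqref{eq:chi}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a $\delta_0>0$ such that the following holds for $0\le\delta<\delta_0$.
\begin{itemize}
\item[(i)] The largest minimal angle $\vartheta$ of $183$ points in $\mathrm{Cap}^7(e,\arccos\delta)$ is given by
\[
\cos\vartheta=c(\delta)=c^*(\delta)=\tfrac12+\tfrac38\delta+\tfrac{21}{512}\delta^2+O(\delta^3).
\]
\item[(ii)] A code in this cap with minimal angle at least $\vartheta$ has at most $183$ points, and $C_\delta$ is, up to isometries of the cap, the only one with $183$ points.
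\item[(iii)] For $\delta>0$, the code $C_\delta$ does not contain $e$, and its stabilizer in $O(7)$ is $W(\E_6)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:known} we may assume $\delta>0$. Consider a $(c^*(\delta),\delta)$-code with $183$ points, placed as in Lemma~\ref{lem:top}. We compare it with $C_\delta$, so in this proof we evaluate $j,D,G,U$ at
\[
\xi_b=\ell_b-\ell_b^*,\qquad\eta_a=m_a-m_a^*.
\]
After a rotation of size $O(\delta^2)$ we may assume that $\sum_{b\in V'}|\bar\xi_b|^2$ is minimal. Let $v=w-w^*$, let $N$ be the largest norm of a vector $\xi_b$ or $\eta_a$, and set
\[
\rho=\delta|v|+\delta^2N.
\]
We know that $v,N=O(\delta^2)$, so $\rho=O(\delta^3)$. We will show that $\rho=O(\delta\rho)$.

Both configurations are within $O(\delta^2)$ of $(\ell^0,m^0)$. So the tangency conditions hold up to $O(\delta^2|\xi_b|)$ and $O(\delta^2|\eta_a|)$, and the condition excluding rotations on $V'$ holds up to $O(\rho)$. Subtracting the equalities satisfied by $C_\delta$ from \eqref{eq:wall} and \eqref{eq:top} gives
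\begin{align}
D(a,b)&\le O\big(\delta^2(|\xi_b|+|\eta_a|)\big)&&\text{for contacts,}\label{eq:dwall}\\
j_b&\le\tfrac34w^*\cdot v+\tfrac32(w^*\cdot b)(v\cdot b)+O\big(\delta^2(|v|+|\xi_b|)\big)&&\text{for }b\ne b_0.\label{eq:dtop}
\end{align}
The right hand sides are $O(\rho)$, so Lemma~\ref{lem:rigid} gives $\xi_b=O(\rho)$ on $V'$. By \eqref{eq:eta} we get $\eta_a=O(\rho)$ on $R_0$, and
\begin{equation}\label{eq:d}
\bar\eta_a=(d_a-d)f_a+O(\rho)\quad\text{for }a\in R_{-1},
\end{equation}
where $d_a=\bar m_a\cdot f_a$ and $d=\bar m_a^*\cdot f_a=\delta^2/32+O(\delta^3)$.

\smallskip
\emph{The point $x_{b_0}$.} For $b\in V_+$ let $q_b=-\langle\xi_{b_0},\ell^0_{-b}\rangle$. The edge $\{b_0,-b\}$ has its sum in $R_1$, so \eqref{eq:stress} and \eqref{eq:dwall} give $q_b\ge-O(\rho)$. The code $C_\delta$ has equality in \eqref{eq:middle} for $\{b_0,b\}$, so \eqref{eq:linear} and \eqref{eq:U} give
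\[
\sqrt2\,v\cdot(b_0+b)+2q_b\le O(\rho+\delta|\xi_{b_0}|).
\]
Since $\ell_{b_0}^0$ and the vectors $\ell^0_{-b}$ span $\R^8$, these two bounds on $q_b$ imply $\xi_{b_0}=O(|v|+\rho)$. It follows that $\eta_a=O(|v|+\rho)$ on $R_1$, and that
\begin{equation}\label{eq:cone}
v\cdot(b_0+b)\le O(\rho)\quad\text{for }b\in V_+.
\end{equation}

\smallskip
\emph{A refined inequality for tetrahedra.} Fix $a\in R_{-1}$, and take $T=\{a/2\pm f_i,-a/2\pm f_j\}$ with $f_i,f_j\perp f_a$. Then $T\subset V'$ and $\Pi_Tb_0=-a/2$. Five edges of $T$ have their sum in $R_0\cup R_1$, and for these \eqref{eq:dwall} gives $G\le O(\delta^2(|v|+\rho))=O(\delta\rho)$. For the edge $\{b,b'\}$ with sum $a$ we use $\ell_b^*+\ell_{b'}^*=m_a^0+O(\delta^4)$ to get
\[
0\ge\langle\ell_b+\ell_{b'},m_a\rangle=\langle\xi_b+\xi_{b'},m_a\rangle+\langle\ell_b^*+\ell_{b'}^*,\eta_a\rangle=G(b,b')+a\cdot\bar\eta_a+O(\delta^2\rho).
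\]
Since $|\bar m_a|=|\bar m_a^*|$, equation \eqref{eq:d} gives
\[
-2a\cdot\bar\eta_a=\bar\eta_a\cdot(\bar m_a+\bar m_a^*-2a)=d_a^2-d^2+O(\delta^2\rho).
\]
By \eqref{eq:stress} we thus have $-4\sum_{b\in T}j_b\le d_a^2-d^2+O(\delta\rho)$. Write $w^*=\lambda b_0$, where $\lambda=\delta/(4\sqrt2)+O(\delta^2)$. Summing \eqref{eq:dtop} over $T$ gives $\sum_{b\in T}j_b\le3v\cdot(w^*+\Pi_Tw^*)+O(\delta\rho)$, and therefore
\begin{equation}\label{eq:key}
d_a^2-d^2\ge-12\lambda\,v\cdot(b_0-a/2)-O(\delta\rho).
\end{equation}

The vector $b_0-a/2$ is the mean of the two vectors $b_0+b$ with $b\in T\cap V_+$. So \eqref{eq:cone} and \eqref{eq:key} give $d_a^2-d^2\ge-O(\delta\rho)$. Next, for $b=a/2-f_a\in V_+$ we have $\ell_b=\ell_b^0+O(\delta^3)$, and \eqref{eq:wall} gives $d_a\ge-O(\delta^3)$. Hence $d_a+d\ge\delta^2/64$, and we conclude that
\begin{equation}\label{eq:lower}
d_a-d\ge-O(\rho/\delta)\quad\text{for }a\in R_{-1}.
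\end{equation}

\smallskip
\emph{The point $x_{-b_0}$.} For the contacts with $-b_0$, inequality \eqref{eq:dwall} reads
\[
(d_a-d)+\langle\xi_{-b_0},m_a^0\rangle\le O(\rho).
\]
By \eqref{eq:mean} and \eqref{eq:dtop}, the mean of the second term over $R_{-1}$ is $-\frac23j_{-b_0}+O(\rho)\ge-O(\rho)$. So the mean of $d_a-d$ is at most $O(\rho)$, and \eqref{eq:lower} gives $d_a-d=O(\rho/\delta)$ for every $a$. The second terms are then bounded above by $O(\rho/\delta)$, and by the lower bound on their mean they are $O(\rho/\delta)$ in absolute value. Since $\ell^0_{-b_0}$ and these vectors $m_a^0$ span $\R^8$, we get $\xi_{-b_0}=O(\rho/\delta)$. Together with the previous estimates, this shows $N=O(\rho/\delta)$.

The left hand side of \eqref{eq:key} is now $O(\delta\rho)$. The mean of $b_0-a/2$ over $R_{-1}$ is $4b_0/3$, so averaging \eqref{eq:key} gives $v\cdot b_0\ge-O(\rho)$. The vectors $b_0+b$ in \eqref{eq:cone} also have mean $4b_0/3$, and they span $\R^7$, so $v=O(\rho)$. Thus $\rho=\delta|v|+\delta^2N=O(\delta\rho)$, which means that $\rho=0$ for small $\delta$.

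\smallskip
So $(w,\ell,m)=(w^*,\ell^*,m^*)$. Every root belongs to a contact, so by Lemma~\ref{lem:constraints}(i) every $y_a$ has height $\delta$, and the code is $C_\delta$. Since the inner product $c^*(\delta)$ occurs in $C_\delta$, no code with $183$ points does better. This proves $c(\delta)=c^*(\delta)$, and the expansion in (i) follows from \eqref{eq:c} and \eqref{eq:chi}. The upper bound in (ii) was noted in Section~\ref{sec:hemisphere}.

For (iii), we have $e\notin C_\delta$ because $w^*\ne0$. By compactness, for small $\delta$ each symmetry $\gamma$ of $C_\delta$ is close to a symmetry $\gamma_0\in W(\E_7)$ of $C_0$. Since $\gamma$ fixes the top point, it fixes $b_0$, and so $\gamma_0\in W(\E_6)$. Then $\gamma_0^{-1}\gamma$ permutes $C_\delta$ and is close to the identity, so it is the identity.
\end{proof}

\subsection{Stability on the hemisphere}\label{sec:stability}

\begin{theorem}\label{thm:stability}
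There is a constant $\Gamma$ such that for every $\varepsilon\ge0$, the points of any $(1/2+\varepsilon,-\varepsilon)$-code of size $183$ can be matched with those of $\gamma C_0$, for some $\gamma\in O(7)$, so that matched points have distance at most $\Gamma\varepsilon$.
\end{theorem}

\begin{proof}
By increasing $\Gamma$ we may assume that $\varepsilon$ is small. Here $\delta$ and $\chi$ are $O(\varepsilon)$, so Corollary~\ref{cor:apriori} gives $w,\xi,\eta=O(\varepsilon)$ after an isometry. Hence $p$, the points $x_b$, and the directions $\bar y_a/|\bar y_a|$ are within $O(\varepsilon)$ of their values in $C_0$. The height $h$ of $y_a$ is at least $-\varepsilon$, and for $a\cdot b=1$ we have
\[
\tfrac12+\varepsilon\ge x_b\cdot y_a=\tfrac12+\tfrac12h+O(\varepsilon+h^2),
\]
so $h=O(\varepsilon)$.
\end{proof}

The linear rate cannot be improved, since $C_\delta$ satisfies the hypothesis with $\varepsilon=c(\delta)-1/2$ and contains the inner product $1/2+\varepsilon$.

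\subsection{Codes in caps larger than a hemisphere}\label{sec:larger}

Finally we show that the formula in Theorem~\ref{thm:main} does not continue past the hemisphere: the function $c(\delta)$ has right derivative $3/8$ and left derivative $0$ at the origin.

\begin{proposition}
There are constants $\Gamma_1,\Gamma_2>0$ such that for all $\delta<0$ close enough to $0$,
\[
\tfrac12-\Gamma_1\delta^2\le c(\delta)\le\tfrac12-\Gamma_2\delta^2.
\]
\end{proposition}

\begin{proof}
For the upper bound we move the points of $C_0$ along their meridians. We keep $e$, give the middle layer the height $1/2-\delta^2$, and give the points of the equator the heights $5^{-i}\delta$ for $i=1,\ldots,126$. If two of the latter points have heights $h$ and $h'$ with $|h'|\le|h|/5$, then their inner product is at most $hh'+\frac12\sqrt{1-h^2}\le\frac12-h^2/20$. The other inner products that were equal to $1/2$ become $\frac12-\delta^2$, $\frac12-\frac23\delta^2+O(\delta^4)$, or $\frac12-\frac12|h|+O(\delta^2)$.

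By Theorem~\ref{thm:stability}, an optimal code is therefore within $O(|\delta|)$ of $C_0$ after an isometry. Let $y_1,\ldots,y_6$ be the points corresponding to a regular hexagon of roots $a_1,\ldots,a_6$. Since $a_{i-1}+a_{i+1}=a_i$, the hexagon is a critical point of $\sum_iy_i\cdot y_{i+1}$ on $(S^7)^6$. Hence $6c(\delta)\ge\sum_iy_i\cdot y_{i+1}=3+O(\delta^2)$.
\end{proof}

\end{document}
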